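# Universality with Integer Coefficients and RKHS Embedding of Measures Modulo One

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel $k$ is universal when the real linear combinations of the functions $k(\cdot,x)$ are dense in a given target space. Sriperumbudur, Fukumizu and Lanckriet proved that this holds exactly when the embedding of signed measures into the reproducing kernel Hilbert space (RKHS) of $k$ is injective.

We show that the same embedding decides what can be approximated with *integer* coefficients. For every continuous kernel on a compact space, the integer combinations are uniformly dense if and only if the embedding remains injective when its values are reduced modulo one. We determine their closure in all cases, and extend the result to compact convergence, the strict topology and $L^p$. On a connected space, injectivity alone then gives approximation with coefficients $\pm1$, subject to at most one explicit congruence. No smoothness is assumed. For functions vanishing at infinity, the characterization holds for translation invariant kernels on $\mathbb R^d$ and for kernels with vanishing diagonal, but it fails in general. We also characterize characteristic kernels by unweighted sums and give an asymptotically sharp bound on the number of terms.

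## 1. Introduction

Kernel methods approximate a target function on a space $X$ by sums
$$\sum_{j=1}^n c_j\,k(\cdot,x_j),\qquad x_j\in X,\tag{1}$$
where $k$ is a positive definite kernel with RKHS $\mathcal H$. The kernel is *universal* if these sums, with real $c_j$, are dense in the target space (Steinwart, 2001; Micchelli et al., 2006; Carmeli et al., 2010). Sriperumbudur et al. (2010, Theorem 6) showed that each of four notions of universality is equivalent to injectivity of
$$\mu\mapsto K\mu:=\int_X k(\cdot,x)\,d\mu(x)\tag{2}$$
on the dual of the target space. This was later extended to general locally convex target spaces (Simon-Gabriel and Schölkopf, 2018), applied to the strict topology (Chevyrev and Oberhauser, 2022), and developed for unbounded kernels (Cribeiro-Ramallo et al., 2026).

These results rest on the Hahn-Banach theorem, so they need the sums (1) to form a linear space. In this paper we restrict the $c_j$ to be integers. The sums then form only an additive group $G$. We show that (2) still determines its closure. Sections 1.1 and 1.2 describe the results.

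### 1.1 Contribution 1: Injective embedding modulo one to characterize density of integer combinations

If $K\mu$ takes only integer values, then $\int g\,d\mu\in\mathbb Z$ for every $g\in G$, and hence for every limit of such $g$. For finite $X$, Kronecker's approximation theorem says that these congruences are the only obstruction. Kronecker's theorem extends to nuclear spaces, but every infinite-dimensional normed space has a closed subgroup for which it fails (Banaszczyk, 1991).

Density of groups and semigroups in function spaces has therefore been studied under additional hypotheses. Examples are rectifiability of a generating curve (Borodin, 2014), decay of Fourier coefficients (Borodin, 2017), and smoothness in one-bit quantization (Daubechies and DeVore, 2003). Borodin and Shklyaev (2023) survey the area, much of which concerns sums with plus signs only. To our knowledge, no necessary and sufficient condition was known for general kernels. We find that positive definiteness can replace all regularity beyond continuity.

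**$c$- and $cc$-universality.** For every continuous kernel, $G$ is dense in $C(X)$ if and only if (2) is injective modulo one. On compact $X$ this refers to the uniform norm, and otherwise to compact convergence. If $X$ is connected and $1\notin\mathcal H$, the condition is ordinary injectivity. The hypothesis of Sriperumbudur et al. (2010) then has a much stronger conclusion: the sums $\sum_j\pm k(\cdot,x_j)$ with distinct centres are already dense.

**$c_0$-universality.** The same characterization holds in $C_0(X)$ if $k$ is translation invariant on $\mathbb R^d$, or if $k(x,x)$ vanishes at infinity. For a general kernel we prove it up to an error of $4k(x,x)$ outside any prescribed compact set. We construct a kernel on $\mathbb R$ for which such an error term is unavoidable.

**$c_b$-universality.** Sriperumbudur et al. (2010) left the analysis of uniform approximation in $C_b(X)$ open. We observe that it is possible only for compact $X$. For the strict topology on $C_b(X)$, our characterization holds on every Tychonoff space.

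### 1.2 Contribution 2: Characteristic kernels and unweighted sums

On a connected space, we show that $k$ is characteristic if and only if the functions $b+\sum_{j\le n}k(\cdot,x_j)-\sum_{j\le n}k(\cdot,y_j)$, with $b\in\mathbb R$, are dense. We also count terms. On a compact connected space, the embedding of any probability measure is uniformly within $o(1/n)$ of a sum of $n+o(n)$ kernels with weights $\pm1/n$.

Section 2 fixes notation, and Sections 3 and 4 present the two contributions. Appendix A proves the auxiliary result from harmonic analysis that we use.

## 2. Definitions & Notation

Kernels are real, symmetric and positive semidefinite. We write $k_x=k(\cdot,x)$, $d_k(x,y)=\|k_x-k_y\|_{\mathcal H}$ and $\mu(f)=\int f\,d\mu$. The uniform norm is $\|\cdot\|_u$, and $\|\mu\|$ is the total variation norm. We set
$$G=\Big\{\sum_{j=1}^n c_jk_{x_j}: n\ge0,\ c_j\in\mathbb Z,\ x_j\in X\Big\}.$$

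**Measures and topologies.** $M_b(X)$ is the space of finite signed Radon measures, and $M_{bc}(X)$ consists of those with compact support. A Tychonoff space is a completely regular Hausdorff space. The *strict topology* on $C_b(X)$ is given by the seminorms $\|wf\|_u$, where $w$ is bounded and, for each $\epsilon>0$, satisfies $|w|\le\epsilon$ outside some compact set.

**Target spaces.** We consider five settings, each with a target space $E$ and its dual $M$.

| Setting | $X$ | $k$ | $E$ | $M$ |
|---|---|---|---|---|
| (a) | compact Hausdorff | continuous | $C(X)$, uniform norm | $M_b(X)$ |
| (b) | Tychonoff | continuous | $C(X)$, compact convergence | $M_{bc}(X)$ |
| (c) | locally compact Hausdorff | bounded, continuous, all $k_x\in C_0(X)$ | $C_0(X)$, uniform norm | $M_b(X)$ |
| (d) | Tychonoff | bounded, continuous | $C_b(X)$, strict topology | $M_b(X)$ |
| (e) | probability space $(X,\mathbb P)$ | measurable, $\mathcal H$ separable, $\int k(x,x)^p\,d\mathbb P<\infty$ | $L^p(\mathbb P)$, $1\le p<\infty$ | $\{w\,d\mathbb P:w\in L^{p'}(\mathbb P)\}$ |

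Here $p'$ is the conjugate exponent. The duals are given by the Riesz theorems and, in (d), by Giles (1971). In each setting $\mathcal H$ maps continuously into $E$, since $|h(x)|\le\|h\|_{\mathcal H}\sqrt{k(x,x)}$. Every $\mu\in M$ is thus a bounded functional on $\mathcal H$, and its representer has value $\mu(k_x)=K\mu(x)$ at $x$. Hence
$$K\mu\in\mathcal H,\qquad \mu(h)=\langle h,K\mu\rangle_{\mathcal H}\quad(h\in\mathcal H).\tag{3}$$
A bar denotes closure in $E$.

## 3. Characterization of $\mathbb Z$-Universal Kernels

Section 3.1 proves the main theorem. Section 3.2 applies it to translation invariant kernels, and Section 3.3 shows that its hypotheses cannot simply be dropped. We begin with the two notions that the theorem connects.

**Definition 1 ($\mathbb Z$-universal).** The kernel $k$ is *universal* in $E$ if $\overline{\mathcal H}=E$, and *$\mathbb Z$-universal* in $E$ if $\overline G=E$.

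Universality in settings (a), (b) and (c) is called $c$-, $cc$- and $c_0$-universality, respectively.

**Definition 2 (Injective modulo one).** Let
$$G^\perp=\{\mu\in M:K\mu(x)\in\mathbb Z\ \ \forall x\in X\},\qquad G^{\perp\perp}=\{f\in E:\mu(f)\in\mathbb Z\ \ \forall\mu\in G^\perp\}.$$
The embedding is *injective modulo one* if $\mu\mapsto(K\mu\bmod1)$ is injective on $M$, that is, if $G^\perp=\{0\}$.

### 3.1 Main results

Our separation tool is a form of Følner's (1954) generalization of a theorem of Bogolyubov. Appendix A proves the version stated here.

**Theorem 3 (Bogolyubov-Følner).** *Let $E$ be a real seminormed space and $\Gamma$ an additive subgroup. Let $S\subset E$ satisfy $S=-S=S+\Gamma$, and suppose $A+S$ is dense in $E$ for some finite set $A$. Suppose $f\in E$ satisfies $T(f)\in\mathbb Z$ for every continuous linear functional $T$ with $T(\Gamma)\subset\mathbb Z$. Then $f$ lies in the closure of $S+S+S+S$.*

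To apply it, we must cover $\mathcal H$ by finitely many translates of a small neighbourhood of $G$. The key observation is that the inequalities defining the Voronoi cell of $G$ in $\mathcal H$ become, through the reproducing property, the hypotheses of the Arzelà-Ascoli theorem.

**Lemma 4.** *Let $k$ be a kernel on any set $X$, and let $\delta>0$. Let $V_\delta$ be the set of $r\in\mathcal H$ such that*
$$2|r(x)|\le k(x,x)+\delta,\qquad 2|r(x)-r(y)|\le d_k(x,y)^2+\delta\qquad(x,y\in X).\tag{4}$$

*(i) Every $h\in\mathcal H$ equals $g+r$, where $r\in V_\delta$ and $g$ is a sum of at most $2\|h\|_{\mathcal H}^2/\delta$ terms $\pm k_x$.*

*(ii) If $Y\subset X$ is $d_k$-totally bounded, then $V_\delta$ splits into finitely many classes such that any $r,r'$ in the same class satisfy*
$$|r(x)-r'(x)|\le3\delta+k(x,x)\mathbf 1_{X\setminus Y}(x)\qquad(x\in X).$$

**Proof.** (i) If $r\notin V_\delta$, then some $v$ of the form $\pm k_x$ or $k_x-k_y$ satisfies $2\langle r,v\rangle_{\mathcal H}>\|v\|_{\mathcal H}^2+\delta$. This means $\|r-v\|_{\mathcal H}^2<\|r\|_{\mathcal H}^2-\delta$. Start from $r=h$ and subtract such a $v$ as long as possible. The process stops after at most $\|h\|_{\mathcal H}^2/\delta$ steps, and each step uses at most two terms.

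(ii) Let $y_1,\dots,y_n$ be a $\sqrt\delta$-net of $Y$. Classify $r\in V_\delta$ by the integers $\lfloor r(y_i)/\delta\rfloor$, $1\le i\le n$. The first inequality in (4) leaves finitely many classes.

For $x\in Y$, choose $y_i$ with $d_k(x,y_i)^2\le\delta$. The second inequality gives $|r(x)-r(y_i)|\le\delta$, and likewise for $r'$. So $|r(x)-r'(x)|\le3\delta$. For $x\notin Y$, the first inequality gives $|r(x)-r'(x)|\le k(x,x)+\delta$. ∎

**Theorem 5 (Characterization of $\mathbb Z$-universal kernels).**

*(i) In settings (a), (b), (d) and (e),*
$$\overline G=G^{\perp\perp}.\tag{5}$$
*In particular, $k$ is $\mathbb Z$-universal if and only if the embedding (2) is injective modulo one.*

*(ii) In setting (c), for every $f\in G^{\perp\perp}$, compact $Y\subset X$ and $\epsilon>0$, there is $g\in G$ with*
$$|f(x)-g(x)|\le\epsilon+4k(x,x)\mathbf 1_{X\setminus Y}(x)\qquad(x\in X).$$

*(iii) In setting (c), the conclusions of (i) hold if $x\mapsto k(x,x)$ vanishes at infinity. They also hold if $X=\mathbb R^d$ and $k(x,y)=\psi(x-y)$, and in that case $\overline G=\overline{\mathcal H}$.*

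**Proof.** The set $G^{\perp\perp}$ is closed and contains $G$, because $\mu(k_x)=K\mu(x)$. A nonzero linear functional takes the value $1/2$, so $G^{\perp\perp}=E$ exactly when $G^\perp=\{0\}$. It therefore suffices to approximate a given $f\in G^{\perp\perp}$.

Fix a continuous seminorm $N$ on $E$, a $d_k$-totally bounded set $Y$, and $\epsilon>0$. We claim that in all five settings there are $g\in G$ and $u\in\mathcal H$ with
$$N(f-g-u)\le\epsilon,\qquad |u(x)|\le\epsilon+4k(x,x)\mathbf 1_{X\setminus Y}(x)\quad(x\in X).\tag{6}$$

Let $E_0$ be the $N$-closure of $\mathcal H$ in $E$. If $f\notin E_0$, the Hahn-Banach theorem gives $\mu\in M$ that vanishes on $\mathcal H$ and has $\mu(f)=1/2$. This contradicts $f\in G^{\perp\perp}$, so $f\in E_0$. Also, an $N$-continuous linear functional $T$ on $E_0$ with $T(G)\subset\mathbb Z$ extends to an element of $G^\perp$, so $T(f)\in\mathbb Z$.

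Put $\delta=\epsilon/12$ and
$$U=\{u\in\mathcal H:|u(x)|\le3\delta+k(x,x)\mathbf 1_{X\setminus Y}(x)\ \ \forall x\}.$$
Let $A$ contain one element of each class in Lemma 4(ii). Lemma 4 gives $\mathcal H=A+G+U$. Theorem 3 now applies in $(E_0,N)$ with $\Gamma=G$ and $S=G+U$. It places $f$ in the $N$-closure of $G+U+U+U+U$, which proves (6).

(i) In each setting we choose $Y$ so that $N(u)$ is small. If $k$ is continuous, then so is $x\mapsto k_x$, and compact sets are $d_k$-totally bounded.

In (a) and (b), we may take $N$ to be the supremum of the absolute value over a compact set. With $Y$ equal to that set, $N(u)\le\epsilon$.

In (d), let $N(h)=\|wh\|_u$, and choose a compact $Y$ outside which $|w|\le\epsilon$. Then $N(u)\le\epsilon(\|w\|_u+4\sup_xk(x,x))$.

In (e), the map $x\mapsto k_x$ is Borel measurable by Pettis's theorem, and its law on the separable space $\mathcal H$ is tight. Hence there are measurable, $d_k$-totally bounded sets $Y$ with $\mathbb P(X\setminus Y)$ arbitrarily small. Choose one with $\int_{X\setminus Y}k(x,x)^p\,d\mathbb P\le\epsilon^p$. Then $\|u\|_{L^p}\le5\epsilon$.

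Since $\epsilon$ is arbitrary, $f\in\overline G$ in each case.

(ii) Apply (6) with $N=\|\cdot\|_u$ and with $\epsilon/2$ in place of $\epsilon$.

(iii) If the diagonal vanishes at infinity, apply (ii) with $Y=\{x:k(x,x)\ge\epsilon\}$.

Now let $k(x,y)=\psi(x-y)$. We showed above that $G^{\perp\perp}\subset\overline{\mathcal H}$, so it remains to prove $\mathcal H\subset\overline G$. Fix $a\in\mathbb R^d\setminus\{0\}$. The translation $\tau h=h(\cdot+a)$ preserves both $\mathcal H$ and $G$. For $h\in\mathcal H$,
$$h-\frac1n\sum_{i=0}^{n-1}\tau^ih=(I-\tau)h_n,\qquad h_n=\frac1n\sum_{i=0}^{n-1}\sum_{l=0}^{i-1}\tau^lh\in\mathcal H.$$
The average on the left tends to zero uniformly. Indeed, $h\in C_0(\mathbb R^d)$, and a fixed ball contains boundedly many of the points $x+ia$, uniformly in $x$.

Write $h_n=g+r$ with $g\in G$ and $r\in V_\delta$. Then $(I-\tau)g\in G$, and (4) gives
$$\|(I-\tau)r\|_u\le\psi(0)-\psi(a)+\delta/2.$$
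Letting $n\to\infty$ and $\delta\to0$ shows that the distance from $h$ to $G$ is at most $\psi(0)-\psi(a)$. Finally, let $a\to0$. ∎

**Remark 6.** (a) Applying the theorem to $\eta k$ treats coefficients in $\eta\mathbb Z$, for any $\eta>0$. The criterion becomes injectivity modulo $1/\eta$. Together with the theorem of Sriperumbudur et al. (2010), this covers every nonzero closed subgroup of $\mathbb R$ as the set of coefficients.

(b) Part (iii) covers all four kernel classes $(A_1)$–$(A_4)$ of that paper whenever they fall under setting (c). The first three are translation invariant on $\mathbb R^d$ or are defined on a compact torus. The fourth consists of uniformly convergent series $\sum_j\phi_j(x)\phi_j(y)$. For these, $\{k_x\}$ is totally bounded in $\mathcal H$. Since $k_x\to0$ weakly at infinity, it follows that $k(x,x)\to0$.

On connected spaces, the arithmetic condition almost disappears.

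**Corollary 7 (Coefficients $\pm1$).** *Let $k$ be continuous on a connected Hausdorff space with more than one point, in any case covered by Theorem 5(i) or (iii). Let $G_\pm$ be the set of sums $\sum_j\pm k_{x_j}$ with distinct $x_j$.*

*(i) If no $\mu_0\in M$ has $K\mu_0\equiv1$, then $\overline{G_\pm}=\overline{\mathcal H}$.*

*(ii) If $K\mu_0\equiv1$, then $\overline{G_\pm}=\{f\in\overline{\mathcal H}:\mu_0(f)\in\mathbb Z\}$.*

*In particular, if $1\notin\mathcal H$, then $G_\pm$ is dense in $E$ if and only if (2) is injective on $M$.*

**Proof.** Every nonempty open subset of $X$ is infinite, and $x\mapsto k_x$ is continuous into $E$. Repeated centres can therefore be moved slightly apart, which gives $\overline{G_\pm}=\overline G$.

By (3), $K\mu$ is continuous, so it is constant whenever it is integer-valued. Hence $G^\perp=\ker K$ in case (i), and $G^\perp=\ker K+\mathbb Z\mu_0$ in case (ii). Since $\ker K$ is a linear space, $\mu(f)\in\mathbb Z$ for all $\mu\in\ker K$ means $\mu(f)=0$ for all such $\mu$. By (3) and the Hahn-Banach theorem, this says $f\in\overline{\mathcal H}$. Now apply (5). ∎

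The remaining notion in Sriperumbudur et al. (2010) is $c_b$-universality, meaning density of $\mathcal H$ in $(C_b(X),\|\cdot\|_u)$. The next elementary observation reduces it to setting (a). Its metrizability step is known for compact spaces; see Steinwart and Ziegel (2021).

**Proposition 8.** *If a Tychonoff space $X$ carries a bounded continuous $c_b$-universal kernel, then $X$ is compact and metrizable. Hence, for a bounded continuous kernel on a Tychonoff space, $G$ is uniformly dense in $C_b(X)$ if and only if $X$ is compact and (2) is injective modulo one on $M_b(X)$.*

**Proof.** Functions in $\mathcal H$ are $d_k$-Lipschitz, so every $f\in C_b(X)$ is $d_k$-continuous. These functions separate points and generate the topology, and $d_k$ is continuous. Thus $d_k$ metrizes $X$.

If $X$ is not compact, it contains a countably infinite closed discrete set $D$. By Tietze's theorem, $\mathcal H|_D$ is dense in $\ell^\infty(D)$. But $\mathcal H|_D$ is a continuous image of the closed span of $\{k_x:x\in D\}$ in $\mathcal H$, which is separable. This is impossible, because $\ell^\infty(D)$ is not separable. The last assertion follows from Theorem 5(i). ∎

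### 3.2 Translation invariant kernels on $\mathbb R^d$ and $\mathbb T^d$

For these kernels the criterion can be read from the Fourier transform.

**Proposition 9.** *Let $k(x,y)=\psi(x-y)$ be a continuous kernel.*

*(i) On $\mathbb R^d$, $G_\pm$ is dense for compact convergence if and only if $k$ is $cc$-universal.*

*(ii) If $\psi\in C_0(\mathbb R^d)$ is the Fourier transform of the measure $\Lambda$, then $G_\pm$ is dense in $C_0(\mathbb R^d)$ if and only if $\operatorname{supp}\Lambda=\mathbb R^d$.*

*(iii) On $\mathbb T^d$, let $\psi(x)=\sum_nA_\psi(n)e^{in^Tx}$, with $A_\psi(n)>0$ for $n\ne0$. Then $\overline{G_\pm}$ consists of the continuous functions whose mean lies in $A_\psi(0)\mathbb Z$.*

**Proof.** (i) Suppose $K\mu_0\equiv1$ with $\mu_0$ compactly supported. The difference between $\mu_0$ and a distant translate is a nonzero element of $\ker K$. So a $cc$-universal kernel falls under Corollary 7(i). The converse follows from $G_\pm\subset\mathcal H$.

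(ii) Corollary 7(i) applies because $\mathcal H\subset C_0(\mathbb R^d)$. The support condition is equivalent to $c_0$-universality (Sriperumbudur et al., 2010, Proposition 11).

(iii) If $K\mu$ is constant, the Fourier coefficients of $\mu$ vanish at all $n\neq0$. So $G^\perp$ consists of the multiples $c\lambda$ of the uniform probability measure $\lambda$ with $cA_\psi(0)\in\mathbb Z$. Apply (5) and $\overline{G_\pm}=\overline G$. ∎

**Example 1.** Theorem 5 also gives density on totally disconnected spaces. Take a Gaussian kernel of any fixed width. Let $X$ be an infinite compact subset of $\mathbb R$, such as the Cantor set, or a compact subset of $\mathbb R^d$ of positive Lebesgue measure.

For $\mu\in G^\perp$, the function $K\mu$ extends to a real analytic function on the whole Euclidean space that vanishes at infinity. It takes finitely many values on $X$, so one level set has an accumulation point (when $d=1$) or positive measure. The extension is therefore constant, hence zero. Taking Fourier transforms gives $\mu=0$. Thus integer combinations of Gaussians centred in $X$ are dense in $C(X)$.

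### 3.3 Limits of the characterization

With real coefficients, the Hahn-Banach description of the closure is valid for any continuous symmetric function in place of $k$. With integer coefficients, positive definiteness is needed.

**Example 2.** Let $L$ be the compact set of $1$-Lipschitz functions $u$ on $[0,1]$ with $u(0)=0$, and let $X=[0,1]\sqcup L$. Put $k(t,u)=k(u,t)=u(t)$, and $k=0$ on all other pairs.

For $\mu\in G^\perp$, the function $K\mu$ is continuous and integer-valued on $[0,1]$, and it vanishes at $0$. So $K\mu(1)=0$, and $f=k_1/2$ lies in $G^{\perp\perp}$. However, every $g\in G$ has the form $g(u)=\int_0^1u'F$ on $L$, with $F$ an integer-valued step function. Therefore $\|f-g\|_u\ge\int_0^1|\tfrac12-F|\ge\tfrac12$.

Next we show that the conclusion of Theorem 5(iii) fails for general kernels in setting (c). On $\mathbb R$, an integer-valued function in $C_0$ is zero. So every $c_0$-universal kernel there has an embedding that is injective modulo one.

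**Proposition 10.** *There is a continuous $c_0$-universal kernel on $\mathbb R$ for which $G$ is not dense in $C_0(\mathbb R)$.*

**Proof.** The letters $c$ and $C$ denote positive absolute constants.

*Step 1: a base kernel.* Let $\psi(x)=(1-|x|^{3/4})_+$ and $\psi_y=\psi(\cdot-y)$. Then $\psi'\in L^3(\mathbb R)$. Since $\psi$ is convex on $(0,\infty)$, two integrations by parts give, for $\omega\ne0$,
$$\int\psi(x)e^{-i\omega x}dx\ge\frac{3}{8\omega^2}\int_0^1(1-\cos\omega t)\,t^{-5/4}dt\ge c(1+|\omega|)^{-7/4}.$$
So $\psi(x-y)$ is a $c_0$-universal kernel, and its RKHS $\mathcal H_\psi$ contains the Sobolev space $W^{7/8,2}(\mathbb R)$ continuously.

*Step 2: test functions.* For $j\ge3$, let $I_j=[2^j,2^{j+1})$, with midpoint $y_j$. Let $\beta_j$ be the tent function with base $I_j$ and $\beta_j(y_j)=1$. Let $\mathcal T_j$ be the set of sums $\sum_{i\in I_j\cap\mathbb Z}u_i$, where $u_i$ is absolutely continuous and supported in $[i,i+2]$, and $\sum_i\|u_i'\|_{L^2}^2\le1$.

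These functions are supported in $[2^j,2^{j+1}+1]$ and bounded in $W^{1,2}(\mathbb R)$, uniformly in $j$. So all the $\mathcal T_j$ lie in a ball of some radius $R$ about $0$ in $\mathcal H_\psi$. Each is totally bounded there, by Rellich's theorem.

By Grothendieck's argument, $\mathcal T_j$ lies in the closed convex hull of a sequence $(u_{j,n})_n\subset\operatorname{span}\mathcal T_j$ whose $\mathcal H_\psi$-norms are at most $3R$ and tend to zero. Explicitly, take finite $R4^{-l}$-nets $D_l\subset\mathcal T_j$, with $D_0=\{0\}$. For $l\ge1$, list the vectors $2^l(v-v')$ with $v\in D_l$, $v'\in D_{l-1}$ and $\|v-v'\|_{\mathcal H_\psi}\le5R4^{-l}$. Telescoping writes each element of $\mathcal T_j$ as a combination of these with weights $2^{-l}$.

*Step 3: the kernel.* Choose an injection $(j,n)\mapsto\pi(j,n)\in\mathbb N$ with $\pi(j,n)>j$. Let $\chi_j:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[2^j,2^{j+1}+1]$ and supported in $[2^j-1,2^{j+1}+2]$. Define
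$$\Phi_j(x)=\chi_j(x)\psi_x+\sum_n\beta_{\pi(j,n)}(x)u_{j,n},\qquad k(x,y)=\psi(x-y)+\sum_{j\ge3}\langle\Phi_j(x),\Phi_j(y)\rangle_{\mathcal H_\psi}.$$
The sums are locally finite, and at each point at most two $\chi_j$ and one $\beta_l$ are nonzero. So $k$ is a bounded continuous kernel. Each $\Phi_j(x)$ tends to zero in norm as $|x|\to\infty$, so $k_y\in C_0(\mathbb R)$. For $\mu\ne0$,
$$\|K\mu\|_{\mathcal H}^2\ge\iint\psi(x-y)\,d\mu(x)\,d\mu(y)>0.$$
Hence $k$ is $c_0$-universal.

*Step 4: estimates for integer measures.* Let $g=K\nu$, where $\nu$ is a finite integer combination of Dirac masses. The function $F(t)=\nu((t,\infty))$ is integer-valued and vanishes for large $t$. For compactly supported, absolutely continuous $u$ we have $\nu(u)=\int u'F$. Put
$$o_i=\min_{b\in\mathbb R}\|F-b\|_{L^2[i,i+2]},\qquad e_j=\Big(\sum_{i\in I_j\cap\mathbb Z}o_i^2\Big)^{1/2}.$$
The derivatives $u_i'$ range over the mean-zero functions in $L^2[i,i+2]$. Therefore
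$$e_j=\sup_{u\in\mathcal T_j}\nu(u)\le\sup_n|\nu(u_{j,n})|.\tag{7}$$

Let $0<a\le1/8$ and $j\ge2$, and suppose $e_l\le a$ for all $l>j$. For $i\ge2^{j+1}$, let $b_i$ be an integer nearest to the minimizer in $o_i$. As $F$ is integer-valued, $\|F-b_i\|_{L^2[i,i+2]}\le2o_i$. Comparing on $[i+1,i+2]$ gives $|b_i-b_{i+1}|\le4a<1$. Since $F$ eventually vanishes, all these $b_i$ are zero.

It follows that $\int_{I_l}F^2\le4a^2$ for $l>j$. Integrality also gives $|F|\le|F|^{3/2}\le F^2$. By Hölder's inequality,
$$|\nu(\beta_l)|\le2^{3-l}a^2,\qquad|\nu(\psi_{y_l})|\le\|\psi'\|_{L^3}(4a^2)^{2/3}\qquad(l>j).\tag{8}$$

*Step 5: downward induction.* If $l=\pi(j,n)$, then $\Phi_j(y_l)=u_{j,n}$ and $\Phi_l(y_l)=\psi_{y_l}$, and all other components vanish at $y_l$. Thus
$$g(y_l)=\nu(u_{j,n})+2\nu(\psi_{y_l})+\sum_{m}\nu(\beta_{\pi(j,m)})\langle u_{j,m},u_{j,n}\rangle_{\mathcal H_\psi}+\sum_{m}\nu(\beta_{\pi(l,m)})\,u_{l,m}(y_l).\tag{9}$$
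All the indices $l$, $\pi(j,m)$ and $\pi(l,m)$ exceed $j$. Under the assumption of Step 4, (8) therefore gives $|g(y_l)-\nu(u_{j,n})|\le Ca^{4/3}$. Fix $a$ so small that $Ca^{4/3}\le a/2$.

Suppose $|g(y_l)|\le a/2$ for all $l\ge4$. We have $e_j=0$ for large $j$, so (7) and downward induction give $e_j\le a$ for all $j\ge3$. The index $3$ is not in the range of $\pi$, so (9) holds for $l=3$ without its first and third terms. Using (8) with $j=2$, we obtain $|g(y_3)|\le a/2$.

Consequently, any $f\in C_0(\mathbb R)$ with $f(y_3)=1$ and $f(y_l)=0$ for $l\ge4$ is at distance at least $a/2$ from $G$. ∎

## 4. Characteristic Kernels and Unweighted Sums

We call $k$ *characteristic* if (2) is injective on the probability measures in $M$. By the Jordan decomposition, this says that $\mu(X)=0$ and $K\mu=0$ imply $\mu=0$.

### 4.1 Main results

Allowing a constant offset removes the congruence in Corollary 7(ii).

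**Proposition 11.** *Let $X$ be connected, in setting (a), (b) or (d). Then $k$ is characteristic if and only if the functions*
$$b+\sum_{j=1}^nk_{x_j}-\sum_{j=1}^nk_{y_j},\qquad b\in\mathbb R,\ n\ge0,\ x_j,y_j\in X,\tag{10}$$
*are dense in $E$.*

**Proof.** The case of a single point is trivial. Otherwise fix $z\in X$ and let $\tilde k(x,y)=\langle k_x-k_z,k_y-k_z\rangle_{\mathcal H}$, with RKHS $\tilde{\mathcal H}$ and group $\tilde G$. The functions $\tilde k_x$ and $k_x-k_z$ differ by a constant, so the functions (10) form the set $\mathbb R+\tilde G$.

Every element of $\tilde{\mathcal H}$ vanishes at $z$. By Corollary 7(i), $\mathbb R+\tilde G$ has the same closure as the linear space $\mathbb R+\tilde{\mathcal H}$. A measure $\mu$ annihilates this space exactly when $\mu(X)=0$ and $\iint\tilde k\,d\mu\,d\mu=0$. When $\mu(X)=0$, the double integral equals $\|K\mu\|_{\mathcal H}^2$. The Hahn-Banach theorem completes the proof. ∎

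### 4.2 The number of terms

Approximating $K\mu$ with unit coefficients takes little more than $\|\mu\|$ terms. The proof begins with stratified sampling, as in Makovoz (1996). It continues with the greedy step of Lemma 4, which resembles kernel herding (Chen et al., 2010).

**Theorem 12.** *In setting (a), for each $\epsilon>0$ there is $C=C(k,\epsilon)$ with the following property. Whenever $\mu\in M_b(X)$ and $K\mu\in G^{\perp\perp}$, there is a sum $g$ of at most $(1+\epsilon)\|\mu\|+C$ terms $\pm k_x$ with $\|K\mu-g\|_u\le\epsilon$. If $\mu\ge0$, then at most $\epsilon\|\mu\|+C$ of the signs are negative.*

**Proof.** Put $\delta=\epsilon/4$, $\rho^2=\epsilon\delta/4$ and $\kappa=\max_xk(x,x)$. Partition $X$ into Borel sets $B_1,\dots,B_m$ of $d_k$-diameter at most $\rho$.

Write each nonzero measure $\mu^\pm|_{B_i}$ as $(n+\theta)\mathbb Q$, where $n\ge0$ is an integer, $0\le\theta<1$, and $\mathbb Q$ is a probability measure on $B_i$. Draw $n$ points from $\mathbb Q$ and give their kernels the corresponding sign, with all draws independent. The resulting sum $g_0$ has at most $\|\mu\|$ terms, and
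$$\mathbb E\|g_0-\mathbb Eg_0\|_{\mathcal H}^2\le\rho^2\|\mu\|,\qquad\|K\mu-\mathbb Eg_0\|_{\mathcal H}\le2m\sqrt\kappa.$$
Fix a realization with $\|K\mu-g_0\|_{\mathcal H}^2\le2\rho^2\|\mu\|+8m^2\kappa$.

Lemma 4(i) gives $K\mu-g_0=g_1+r$, where $r\in V_\delta$ and $g_1$ has at most $\epsilon\|\mu\|+16m^2\kappa/\delta$ terms. By Theorem 5, $r\in\overline G$.

Apply Lemma 4(ii) with $Y=X$. For each class that meets $\overline G$, choose an element of $G$ within $\delta$ of one member of the class. It is within $4\delta=\epsilon$ of every member. This produces a finite list that does not depend on $\mu$. Take $g_2$ from the list with $\|r-g_2\|_u\le\epsilon$, and set $g=g_0+g_1+g_2$. If $\mu\ge0$, all signs in $g_0$ are positive. ∎

The leading term $\|\mu\|$ cannot be reduced for a $c$-universal kernel. Suppose sums of $n_t$ terms approximate $tK\mu$ within $\epsilon$, along a sequence $t\to\infty$. For $h=\sum_ic_ik_{z_i}$, evaluating at the $z_i$ gives
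$$t|\mu(h)|\le n_t\|h\|_u+\epsilon\sum_i|c_i|.$$
Such $h$ are dense in $C(X)$, so $\liminf n_t/t\ge\|\mu\|$.

**Corollary 13.** *Let $k$ be continuous on a compact connected Hausdorff space. There are numbers $\epsilon_n\to0$, depending only on $k$, with the following property. For every Radon probability measure $\mathbb P$ and every $n\ge1$, some sum $g$ of at most $(1+\epsilon_n)n$ terms $\pm k_x$, at most $\epsilon_nn$ of them with negative sign, satisfies*
$$\|K\mathbb P-g/n\|_u\le\epsilon_n/n.$$

**Proof.** If $\mu\in G^\perp$, then $K\mu$ is an integer constant, so $\mu(nK\mathbb P)=n\mathbb P(K\mu)\in\mathbb Z$. Thus Theorem 12 applies to $n\mathbb P$. Let $\epsilon\to0$ so slowly that $C(k,\epsilon)/n\to0$, and put $\epsilon_n=\epsilon+C(k,\epsilon)/n$. ∎

Coreset bounds such as those of Phillips and Tai (2020) address a more constrained problem, with positive weights and centres taken from the data, for Lipschitz kernels. Corollary 13 allows free centres and a vanishing fraction of negative weights. In return, it gives error $o(1/n)$ for every continuous kernel.

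## 5. Conclusions & Discussion

The embedding of measures describes the closed group generated by a kernel as well as the closed linear space. Real combinations are obstructed by measures whose embedding is zero, and integer combinations by measures whose embedding is integer-valued. On connected spaces the two closures differ by at most one congruence. Among the five settings considered, the only exception is uniform approximation in $C_0(X)$, where an additional hypothesis is needed.

We have not treated sums with plus signs only, which generate a semigroup. The constant in Theorem 12 comes from a compactness argument, and we give no explicit bound for it.

## Appendix A. Supplementary Results

Let $\mathfrak m$ be a translation invariant mean on the bounded functions on an abelian group $E$. Such a mean exists because abelian groups are amenable. Let $\widehat E$ be the compact group of all characters of $E$, with $E$ taken discrete. The following formula is classical and goes back to Wiener.

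**Lemma 14.** *For every complex Radon measure $\tau$ on $\widehat E$, $\ \mathfrak m_y\big[\int\chi(y)\,d\tau(\chi)\big]=\tau(\{1\})$.*

**Proof.** Given $\epsilon>0$, choose a compact set $Q\not\ni1$ with $|\tau|(\widehat E\setminus(Q\cup\{1\}))<\epsilon$. By compactness, there is a finite $D\subset E$ containing $0$ on which no $\chi\in Q$ is constant. The function $a(\chi)=|D|^{-1}\sum_{x\in D}\chi(x)$ then satisfies $|a|\le1$, $a(1)=1$ and $\max_Q|a|<1$.

By invariance, the mean is unchanged when $\tau$ is replaced by $a^n\tau$. For large $n$, this measure is within $2\epsilon$ of $\tau(\{1\})\delta_1$ in total variation. ∎

**Proof of Theorem 3.** Fix $\epsilon>0$ and define
$$\varphi(x)=\big(1-\operatorname{dist}(x,S)/\epsilon\big)_+,\qquad p(x)=\mathfrak m_y[\varphi(x+y)\varphi(y)],\qquad q(x)=\mathfrak m_y[p(x+y)p(y)].$$
Since $S=-S$, the inequality $p(x)>0$ implies $\operatorname{dist}(x,S+S)<2\epsilon$. Likewise, $q(x)>0$ implies $\operatorname{dist}(x,S+S+S+S)<4\epsilon$. It suffices to prove $q(f)>0$.

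As $A$ is finite, $E=A+\overline S$, so $\sum_{a\in A}\varphi(x-a)\ge1$ for all $x$. This gives $\mathfrak m(\varphi)\ge|A|^{-1}$ and $\sum_{a\in A}p(x-a)\ge\mathfrak m(\varphi)$. Hence $\mathfrak m(p)\ge|A|^{-2}$, and
$$q(0)=\mathfrak m(p^2)\ge\mathfrak m(p)^2>0.$$

The function $p$ is Lipschitz and $\Gamma$-periodic. It is positive definite, because $p(x-x')=\mathfrak m_y[\varphi(x+y)\varphi(x'+y)]$. By Bochner's theorem, $p(x)=\int\chi(x)\,d\sigma(\chi)$ for a finite nonnegative Radon measure $\sigma$ on $\widehat E$. Applying Lemma 14 to the convolution of $\chi(x)\,d\sigma(\chi)$ with $\sigma$ gives
$$q(x)=\sum_\chi\sigma(\{\chi\})\,\sigma(\{\bar\chi\})\,\chi(x).\tag{11}$$

Let $\chi$ be an atom of $\sigma$. The inequality
$$\sigma(\{\chi\})\big(1-\operatorname{Re}\chi(x)\big)\le p(0)-p(x)$$
shows that $\chi$ is continuous and equals $1$ on $\Gamma$. For each $x$ there is then a unique real number $T(x)$ with $\chi(tx)=e^{2\pi itT(x)}$ for all $t\in\mathbb R$. Uniqueness makes $T$ linear. On a ball about $0$ where $|\chi-1|<1$ we have $|T|<1/6$, so $T$ is continuous.

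Since $T(\Gamma)\subset\mathbb Z$, the hypothesis gives $T(f)\in\mathbb Z$, that is, $\chi(f)=1$. By (11), $q(f)=q(0)>0$. ∎
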